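# Limits of the Bootstrap in Isotonic Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic regression discontinuity estimator of Babii and Kumar (2023) evaluates two monotone fits at distance $cn^{-a}$ from the cutoff. We determine how accurately its sampling distribution can be estimated. Consider a sharp design with a regularly spread running variable, a monotone regression function that is Lipschitz at the cutoff, and arbitrarily heteroskedastic sub-exponential errors. For $1/3<a<1$, the minimax Kolmogorov error over all methods is $n^{1/3-a}+n^{-(1-a)/2}$, up to a logarithmic factor in the second term. The recommended choice $a=1/2$ therefore gives $n^{-1/6}$, and the best exponent is $2/9$, reached at $a=5/9$. The result extends to every Hölder exponent above $1/2$. The rate is attained by a wild bootstrap that resamples from a flat regression function, and the resulting confidence intervals are honest. In contrast, the trimmed wild bootstrap proposed for this estimator is inconsistent. It has a random limit, and its upper confidence bounds asymptotically undercover at every level.

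**Keywords:** regression discontinuity designs, isotonic regression, boundary point, wild bootstrap, minimax lower bound.

**JEL classification:** C14, C31.

## 1 Introduction

In many regression discontinuity designs, the mean outcome is monotone in the running variable. Babii and Kumar (2023), henceforth BK, exploit this by fitting an isotonic regression on each side of the cutoff. Such a fit is inconsistent at the boundary, so they evaluate it at distance $h=cn^{-a}$, as Kulikov and Lopuhaä (2006) did for the Grenander estimator. The difference between the two values is the iRDD estimator.

For inference, BK propose a trimmed wild bootstrap with $a=1/2$. This exponent balances the convergence rate $n^{-(1-a)/2}$ against the standardized drift $n^{(1-3a)/2}$, which suggests a distributional error of order $n^{-1/4}$. They leave open the inference-optimal boundary correction, and they conjecture that their intervals are honest over a Hölder class.

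Existing results do not settle these questions. The closest work is Han and Kato (2022), who prove Berry–Esseen bounds for the isotonic regression with i.i.d. errors. At a boundary with positive slope, their theorem covers $a\le1/3$ and $a\ge2/3$, where it matches the rate of a local average up to logarithms. It omits the intermediate range, and it concerns the limiting approximation rather than the best data-driven one. Armstrong (2015) and Kwon and Kwon (2020) obtain honest inference under monotonicity from linear statistics. Calonico, Cattaneo, and Farrell (2020) derive coverage-optimal bandwidths for local polynomials.

In this paper, we find the best accuracy with which any method can estimate the distribution of the sharp iRDD estimator. Suppose that the regression function is $\gamma$-Hölder at the cutoff with $\gamma>1/2$, that the errors are sub-exponential and may be arbitrarily heteroskedastic, and that $1/(2\gamma+1)<a<1$. The minimax Kolmogorov error is then
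$$
r_n=n^{\frac1{2\gamma+1}-a}+n^{-\frac{1-a}2},
$$
up to a logarithmic factor in the second term. In the Lipschitz case, the first term is the drift $n^{(1-3a)/2}$ raised to the power $2/3$. No smoothing, subsampling, or reshaping of the bootstrap can remove it uniformly over the class. We also construct a wild bootstrap that attains the bound and yields honest intervals.

We then show that the trimmed wild bootstrap is inconsistent, contrary to Theorems 2.2 and 3.3 of BK. (Theorem numbers refer to their arXiv version of December 2020.) The mechanism is the one found at interior points by Kosorok (2008) and Sen, Banerjee, and Woodroofe (2010): the noise in the fitted function survives as a random drift in the bootstrap world. Our remedy is a simple instance of the reshaping idea of Cattaneo, Jansson, and Nagasawa (2020). The limit theory of BK for the estimator itself is unaffected.

Two further ideas are borrowed. Two-point arguments for the estimation of a sampling distribution appear in Leeb and Pötscher (2006). The use of anti-concentration for a Brownian supremum follows Han and Kato (2022).

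Section 2 gives the lower bound and the matching procedure. Section 3 studies the trimmed wild bootstrap, and Section 4 concludes. All proofs are in the Appendix.

## 2 Optimal accuracy of the bootstrap

### 2.1 Setup

We observe
$$
Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the $X_i$ are distinct non-random points of $[-1,1]\setminus\{0\}$ and $m$ is non-decreasing. The cutoff is zero, $m_+$ and $m_-$ are the one-sided limits of $m$ there, and $\theta=m_+-m_-$.

Let $\hat m_+$ and $\hat m_-$ be the isotonic least-squares fits on the two sides. Put $h=cn^{-a}$, and let $k_+$ and $k_-$ count the observations in $(0,h]$ and $[-h,0)$. The iRDD estimator is
$$
\hat\theta=\hat m_+(h)-\hat m_-(-h),
$$
where $\hat m_\pm(\pm h)$ is the fitted value at the $k_\pm$-th observation from the cutoff.

**Assumption 2.1.** *(i) The constants satisfy $c,L,\gamma>0$, $\Lambda\ge4$, and $1/(2\gamma+1)<a<1$. (ii) For all large $n$ and all $x\in[h,1]$, each of the intervals $(0,x]$ and $[-x,0)$ contains between $nx/\Lambda$ and $\Lambda nx$ of the points $X_i$.*

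Let $\mathcal P$ be the class of data distributions such that $m$ is non-decreasing,
$$
|m(x)-m_\pm|\le L|x|^\gamma\qquad\text{for }\pm x\in(0,1],\tag{1}
$$
and the errors are independent with
$$
\mathbb E\varepsilon_i=0,\qquad \operatorname{Var}(\varepsilon_i)\ge1/\Lambda,\qquad \mathbb Ee^{|\varepsilon_i|/\Lambda}\le\Lambda .
$$
For $P\in\mathcal P$, let $G_P$ be the distribution function of $\hat\theta-\theta$. We measure errors in the supremum norm $\|\cdot\|$, so the scaling of $\hat\theta-\theta$ is immaterial.

**Remark 2.1.** Suppose that the $X_i$ are i.i.d. with a density bounded away from zero and infinity, as in BK. By Bernstein's inequality, Assumption 2.1 (ii) holds for a suitable $\Lambda$ outside an event of probability $O(n^{-2})$. Our results then apply conditionally on the running variable, which the wild bootstrap holds fixed. The coverage statements in Theorems 2.2 and 3.1 also hold unconditionally, by averaging.

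### 2.2 Lower bound

Every bootstrap produces an estimator of $G_P$. The following result covers all such estimators, including those that know $\gamma$, $L$, and that the errors are Gaussian.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. There exists $\kappa>0$ with the following properties.*

*(i) For all large $n$,*
$$
\inf_{\hat G}\ \sup_{P\in\mathcal P}\ P\big(\|\hat G-G_P\|\ge\kappa r_n\big)\ge\kappa .
$$
*This remains true if $\mathcal P$ is restricted to Gaussian errors.*

*(ii) For every sequence of estimators $\hat G_n$, there is a single non-decreasing function $m$, satisfying (1) and continuous away from the cutoff, such that under $N(0,1)$ errors*
$$
\limsup_{n\to\infty}P\big(\|\hat G_n-G_P\|\ge\kappa n^{\frac1{2\gamma+1}-a}\big)\ge\kappa .
$$

Part (ii) shows that the first term of $r_n$ is also present when the regression function is held fixed.

The intuition is as follows. Put
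$$
b=n^{-1/(2\gamma+1)},\qquad \tau=\sqrt{h/b},
$$
so that $\tau^2$ is the first term of $r_n$, up to a constant. The isotonic fit at $h$ is an average over a random block. The block usually has length of order $h$, but with probability of order $\tau$ it reaches distance $b$. At that distance, $m$ can be changed by $(nb)^{-1/2}$ without detection, and this change amounts to $\tau$ standard errors. A shift of size $\tau$ with probability $\tau$ moves the distribution of $\hat\theta-\theta$ by $\tau^2$.

The second term of $r_n$ is the cost of not knowing the error variances near the cutoff.

### 2.3 Flat wild bootstrap

On each side, order the $N$ outcomes by distance from the cutoff and form the difference-based residuals of Rice (1984):
$$
\hat\varepsilon_{j}=\frac{Y_{(j+1)}-Y_{(j)}}{\sqrt2}\quad(j<N),\qquad \hat\varepsilon_N=\hat\varepsilon_{N-1}.
$$
Generate $Y^*_{(j)}=\eta_j\hat\varepsilon_j$, where all multipliers are i.i.d. standard normal or Rademacher variables, independent of the data. Let $\hat G$ be the conditional distribution function of the iRDD estimator computed from this sample, and put $\hat q_\alpha=\inf\{u:\hat G(u)\ge\alpha\}$. The only tuning parameter is $h$.

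**Theorem 2.2.** *Suppose that Assumption 2.1 holds with $\gamma>1/2$. There is $C<\infty$ such that, with*
$$
\bar r_n=n^{\frac1{2\gamma+1}-a}+n^{-\frac{1-a}2}(\log n)^C,
$$
*the following hold for all large $n$ and all $P\in\mathcal P$:*
$$
P\big(\|\hat G-G_P\|>C\bar r_n\big)\le \frac Cn,\qquad
\sup_{0<\alpha<1}\big|P(\hat\theta-\theta<\hat q_\alpha)-\alpha\big|\le C\bar r_n .
$$
*The second bound also holds with a weak inequality inside the probability.*

In particular, the interval $[\hat\theta-\hat q_{1-\alpha/2},\ \hat\theta-\hat q_{\alpha/2}]$ has asymptotically exact coverage, uniformly over $\mathcal P$.

**Choice of $a$.** For $\gamma>1/2$, Theorems 2.1 and 2.2 identify the minimax exponent at every admissible $a$. It is best at
$$
a^*=\frac{2\gamma+3}{3(2\gamma+1)},\qquad\text{where}\qquad r_n\asymp n^{-\frac{2\gamma}{3(2\gamma+1)}} .
$$
For $\gamma=1$, this gives $a^*=5/9$ and $r_n\asymp n^{-2/9}$, whereas $a=1/2$ gives $n^{-1/6}$. Thus the accuracy $n^{-1/4}$ is unattainable for every $a\in(1/3,1)$. As usual, a larger $a$ buys accuracy at the cost of longer intervals.

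**Remark 2.2.** The first term also appears in the coverage error at ordinary regression functions. In the setting of Theorem 2.2, let $a<a^*$ and let the errors be $N(0,1)$. Suppose that $m(x)-m_+\ge L'x^\gamma$ on $(0,1]$ for some $L'>0$, as for a linear function when $\gamma=1$. Then the supremum over $\alpha$ in Theorem 2.2 is of exact order $n^{1/(2\gamma+1)-a}$.

## 3 Trimmed wild bootstrap

BK resample from the trimmed fit
$$
\tilde m(x)=\begin{cases}\hat m_+(x\vee h),&x>0,\\ \hat m_-(x\wedge(-h)),&x<0.\end{cases}
$$
They set $\tilde\varepsilon_i=Y_i-\tilde m(X_i)$ and $Y_i^*=\tilde m(X_i)+\eta_i\tilde\varepsilon_i$. Let $\hat\theta^*$ be the iRDD estimator computed from this sample. Let $G_n^*$ be the conditional distribution function of $\sqrt{nh}(\hat\theta^*-\hat\theta)$, and let $q_\alpha^*$ be its $\alpha$-quantile.

**Assumption 3.1.** *(i) $m$ is a fixed non-decreasing function satisfying (1). (ii) The errors are independent and centered, with bounded fourth moments and variances $\sigma^2(X_i)$, where $\sigma^2$ has positive one-sided limits $\sigma_\pm^2$ at zero. (iii) $k_\pm/(nh)\to f_\pm$. (iv) The multipliers are i.i.d. with mean zero and unit variance, and are independent of the data.*

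When $\sigma_\pm>0$, the conditions of BK's Theorem 3.3 imply Assumptions 2.1 and 3.1 for almost every design sequence.

Let $W_\pm$ and $W^*_\pm$ be four independent Brownian motions. Let $g_\pm$ be the left derivative of the greatest convex minorant of $W_\pm$ on $[0,\infty)$, and put
$$
D_\pm(t)=\int_1^{t\vee1}\{g_\pm(v)-g_\pm(1)\}\,\mathrm dv .
$$
Define $g^*_\pm$ in the same way as $g_\pm$, but from $W_\pm^*+D_\pm$. With $w_\pm=\sigma_\pm/\sqrt{f_\pm}$, put $\xi=w_+g_+(1)+w_-g_-(1)$. Let $\mathcal G$ be the conditional distribution function of $w_+g^*_+(1)+w_-g^*_-(1)$ given $(W_+,W_-)$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(i) $\big(\sqrt{nh}(\hat\theta-\theta),G_n^*\big)\xrightarrow{\mathrm d}(\xi,\mathcal G)$, where distribution functions carry the topology of weak convergence.*

*(ii) Almost surely, $\xi<0$ and $\mathcal G(0)<1$. Consequently, for every $\epsilon>0$ there is $\kappa>0$ such that*
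$$
\liminf_{n\to\infty}\Pr\big(\Pr(\hat\theta\le\theta)-G^*_n(0)>\kappa\big)\ge1-\epsilon .
$$

*(iii) For every $\alpha\in(0,1)$,*
$$
\limsup_{n\to\infty}\Pr\big(\theta\le\hat\theta-q^*_\alpha/\sqrt{nh}\big)<1-\alpha .
$$

The proof of (i) and (ii) treats each side separately, so it also applies to a single boundary. The gap in BK's argument is that the term denoted $III_n^*$ in the proof of their Theorem 2.2 is bounded only from above. That term is not negligible: it converges in distribution to a negative multiple of $D_+$.

## 4 Conclusion

Under arbitrary heteroskedasticity and Lipschitz smoothness, the distribution of the sharp iRDD estimator can be estimated to accuracy $n^{-2/9}$, up to logarithms, and no boundary correction with $1/3<a<1$ does better. A flat wild bootstrap reaches this limit, whereas the trimmed wild bootstrap is inconsistent.

Our lower bound concerns the distribution of $\hat\theta-\theta$. It does not restrict intervals based on other statistics, such as studentized ones. We have not removed the logarithm from the upper bound, matched the lower bound for $\gamma\le1/2$, or treated fuzzy designs.

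# Appendix

## A.1 Preliminaries

Throughout, $n$ is large. The constants $C$ and $\kappa$, and those implicit in $\lesssim$, do not depend on $n$ or on $P\in\mathcal P$. The symbol $\ell$ denotes a quantity of the form $C(\log n)^C$ that may change between occurrences. "With high probability" means with probability at least $1-C/n$. Put $T=nb$, so that $b^\gamma=T^{-1/2}$.

Fix one side of the cutoff, with $N$ observations at distances $x_1<\dots<x_N$. Put $y_j=Y_{(j)}-m_+$ on the right and $y_j=m_--Y_{(j)}$ on the left. After relabeling the errors, and changing their signs on the left, $y_j=\mu_j+\varepsilon_j$ with $0\le\mu_1\le\dots\le\mu_N\le L$. Assumption 2.1 gives
$$
N\asymp n,\qquad k\asymp nh\asymp\tau^2T,\qquad \mu_j\le L(\Lambda j/n)^\gamma\lesssim T^{-1/2}(j/T)^\gamma\quad(j\ge k).
$$

Write $\bar y_{(i,j]}$ for the average of $y_{i+1},\dots,y_j$. For $k\le s\le N$, define
$$
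\phi_s(y)=\min_{k\le j\le s}\max_{0\le i<k}\bar y_{(i,j]}=\max_{0\le i<k}\min_{k\le j\le s}\bar y_{(i,j]} .
$$
This is the $k$-th value of the isotonic fit to $y_1,\dots,y_s$ (Robertson, Wright, and Dykstra, 1988, Chapter 1). Hence $\hat\theta-\theta=Z_++Z_-$, where $Z_\pm$ are the independent values of $\phi_N(y)$ on the two sides. The map $\phi_s$ is non-decreasing in each coordinate, non-increasing in $s$, translation equivariant, and positively homogeneous.

The max–min formula gives the switching relation
$$
\phi_s(y)>-\lambda\iff\mathsf A>\mathsf B,\tag{A.1}
$$
where
$$
\mathsf A=\max_{0\le j\le k}\sum_{i=k-j+1}^k(y_i+\lambda),\qquad \mathsf B=\max_{0\le j\le s-k}\sum_{i=k+1}^{k+j}(-y_i-\lambda).
$$

For a vector $e$, put $S_i(e)=e_1+\dots+e_i$ and $\Xi_s(e)=\max_i|S_i(e)|/(i\vee s)$. If the coordinates are independent and centered, the Hájek–Rényi inequality states that
$$
\Pr(\Xi_s(e)\ge x)\le x^{-2}\sum_i\frac{\operatorname{Var}(e_i)}{(i\vee s)^2}.\tag{A.2}
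$$
For bounded variances, this gives $\mathbb E\Xi_s(e)\lesssim s^{-1/2}$. Since $-\Xi_k(e)\le\phi_N(e)\le4\Xi_{2k}(e)$, we also have $\mathbb E|\phi_N(e)|\lesssim k^{-1/2}$.

Finally, the law of the Brownian maximum gives, for $x,v>0$ and $\nu\ge0$,
$$
\Pr\Big(\sup_{t\le v}(W_t-\nu t)\le x\Big)\le x(v^{-1/2}+2\nu),\qquad \Pr\Big(\sup_{t\ge0}(W_t-\nu t)>x\Big)=e^{-2\nu x}.\tag{A.3}
$$

## A.2 Proofs of main results

### Proof of Theorem 2.1

Suppose that $P_0$ and $P_1$ have Kullback–Leibler divergence at most $K$. By Tsybakov (2009, Lemma 2.6), every $\hat G$ satisfies
$$
\frac12\sum_{i=0,1}P_i\Big(\|\hat G-G_{P_i}\|\ge\tfrac12\|G_{P_0}-G_{P_1}\|\Big)\ge\frac{e^{-K}}4 .\tag{A.4}
$$

**Step 1: changing the regression function.** Put $\psi(x)=\min\{(x-1)_+,1\}$, $L_0=\min(L,1)/2$, and $\delta=L_0T^{-1/2}$. Let the errors be $N(0,1)$, and let $m=0$ to the left of the cutoff.

Suppose that the centered means $\mu_j$ on the right equal $\zeta+d_j$ under $P_0$ and $\zeta+d_j+\delta\psi(x_j/b)$ under $P_1$. Here $\zeta$ is a constant, $d_j\ge0$, and $d_j=0$ for $j\le s$, where $s/T\to\infty$. We claim that
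$$
\sup_w\{G_{P_0}(w)-G_{P_1}(w)\}\gtrsim\tau^2 .\tag{A.5}
$$
A common shift has no effect, so take $\zeta=0$. Construct $Z_+$ under $P_0$ and its counterpart $Z_+'$ under $P_1$ from the same errors. Then $Z_+\le Z_+'$.

We have $Z_+\le\phi_s(\varepsilon)$. The event $\phi_s(\varepsilon)>0$ says that the walk $S_0,\dots,S_s$ attains its minimum before time $k$. By Sparre Andersen's theorem (Feller, 1971, Section XII.8), the location of the minimum equals $i$ with probability $u_iu_{s-i}$, where $u_i=\binom{2i}{i}4^{-i}\le(i+1)^{-1/2}$. Therefore
$$
\Pr(Z_+>0)\lesssim\sqrt{k/s}=o(\tau).
$$

Next, apply (A.1) to $Z_+'$ with $\lambda=-\delta/2$. Since $\delta\sqrt k\to0$, we have $\Pr(\mathsf A\ge\sqrt k)\gtrsim1$. The means are at least $\delta$ beyond index $T'=\lceil2\Lambda T\rceil$. So $\mathsf B$ is dominated by $\sup_tU_t$, where $U$ is a Brownian motion with drift $\delta/2$ until time $T'$ and drift $-\delta/2$ afterwards.

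Because $\delta^2T'\asymp1$, Girsanov's theorem and the reflection principle give
$$
\Pr\Big(\sup_{t\le T'}U_t<\sqrt k,\ -2\sqrt{T'}\le U_{T'}\le-\sqrt{T'}\Big)\gtrsim\int_1^2\Big\{\varphi(z)-\varphi\big(z+2\sqrt{k/T'}\big)\Big\}\mathrm dz\gtrsim\tau,
$$
where $\varphi$ is the standard normal density. Given this event, $U$ stays non-positive after $T'$ with probability at least $1-e^{-\delta\sqrt{T'}}\gtrsim1$. Since $\mathsf A$ and $\mathsf B$ are independent, $\Pr(Z_+'>\delta/2)\gtrsim\tau$.

Thus $\Psi(u)=\Pr(Z_+\le u<Z_+')$ is non-negative everywhere and satisfies $\Psi(u)\gtrsim\tau$ on $[0,\delta/2]$. Moreover, $G_{P_0}(w)-G_{P_1}(w)=\mathbb E\Psi(w-Z_-)$. Choose $C\ge1$ such that $\Pr(|Z_-|\le C/\sqrt{nh})\ge1/2$. Then
$$
\int_{|w|\le2C/\sqrt{nh}}\{G_{P_0}(w)-G_{P_1}(w)\}\,\mathrm dw\gtrsim\tau\delta .
$$
Since $\delta\sqrt{nh}=L_0\tau$, this proves (A.5).

Now take, for $x>0$,
$$
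m_0(x)=1,\qquad m_1(x)=1-\delta\{1-\psi(x/b)\}.
$$
Both functions are non-decreasing and satisfy (1). They correspond to $\zeta=0$, $d=0$, and $s=N$. They differ by at most $\delta$ at no more than $2\Lambda T$ design points, so the divergence is at most $\Lambda L_0^2$. By (A.4), we obtain the first term in (i).

**Step 2: changing the variances.** Let $P_0$ have regression function $m_0$ and $N(0,1)$ errors. Under $P_1$, multiply the errors with $|X_i|\le Mh$ by $\rho=1+(nh)^{-1/2}$, where $M\ge2\Lambda^2$ is a constant chosen below. Both distributions belong to $\mathcal P$, and their divergence is $O(M)$.

Let $Z$ and $Z'$ be the values of $\hat\theta-\theta$ under $P_0$ and $P_1$, constructed from the same normal variables. On each side, the number $s$ of rescaled errors satisfies $s\ge Mnh/\Lambda\ge2k$. The inputs that produce $Z'$ and $\rho Z$ differ only beyond index $s$. Hence each average in the max–min formula changes by at most $4(\rho-1)\Xi_s(\varepsilon)$, and
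$$
\sqrt{nh}\,\mathbb E|Z'-\rho Z|\lesssim(\rho-1)M^{-1/2}.\tag{A.6}
$$

On each side, the event
$$
\max_{i<k}(S_k-S_i)\le2\sqrt k,\qquad S_{2k}-S_k\le-4\sqrt k
$$
has probability bounded away from zero and implies $\phi_N(\varepsilon)\le-k^{-1/2}$. Since $\sqrt{nh}\,Z$ is also tight, there are constants $\kappa_1,K_1>0$, independent of $M$, such that
$$
\Pr\big(\kappa_1\le\sqrt{nh}\,|Z|\le K_1/2\big)\ge\kappa_1 .
$$
For $\chi(z)=\min\{\sqrt{nh}\,|z|,K_1\}$, it follows that $\mathbb E\chi(\rho Z)-\mathbb E\chi(Z)\ge\kappa_1^2(\rho-1)$. By (A.6), a large fixed $M$ gives
$$
\mathbb E\chi(Z')-\mathbb E\chi(Z)\ge\kappa_1^2(\rho-1)/2 .
$$
The function $\chi$ has total variation $2K_1$, so $\|G_{P_0}-G_{P_1}\|\gtrsim(nh)^{-1/2}$. Together with (A.4) and Step 1, this proves (i).

**Step 3: a fixed regression function.** Choose sample sizes $n_l$, with associated quantities $b_l,\delta_l,\tau_l$, growing so fast that

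- $b_{l+1}/b_l\to0$ and $\delta_{l+1}\le\delta_l/2$;
- $(0,2b_{l+1}]$ contains no design point at sample size $n_l$.

For $\omega\in\{0,1\}^{\mathbf N}$, let $m_\omega=0$ on $[-1,0]$ and
$$
m_\omega(x)=1-\sum_l\omega_l\delta_l\{1-\psi(x/b_l)\},\qquad x>0 .
$$
This function is non-decreasing and continuous on $(0,1]$. It satisfies (1) because $\sum_{l:b_l<x}\delta_l\le2L_0x^\gamma$.

At sample size $n_l$, the two functions that differ only in $\omega_l$ form a pair covered by Step 1. Indeed, the terms with index above $l$ contribute the constant $\zeta$. Those with index below $l$ contribute $d_j$, which vanishes for $j\le n_lb_{l-1}/\Lambda$. The divergence is again at most $\Lambda L_0^2$.

Average (A.4) over independent fair bits $\omega_l$. For all large $l$,
$$
\mathbb E_\omega P_\omega\big(\|\hat G_{n_l}-G_{P_\omega}\|\ge\kappa\tau_l^2\big)\ge\kappa .
$$
The reverse Fatou lemma yields an $\omega$ for which (ii) holds. ∎

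### Proof of Theorem 2.2

**Step 1: a Brownian reference law.** Fix one side. Put $\sigma_i^2=\operatorname{Var}(\varepsilon_i)$, with $\sigma_i^2=1$ for $i>N$, and $V_j=\sum_{i\le j}\sigma_i^2$. Let $J_1$ and $J_2$ be the piecewise linear functions determined by
$$
J_1(V_k-V_{k-j})=j,\qquad J_2(V_{k+j}-V_k)=j .
$$
Their slopes lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. For independent Brownian motions $W$ and $W'$, define
$$
A(\lambda)=\sup_{t\le V_k}\{W_t+\lambda J_1(t)\},\qquad B_s(\lambda)=\sup_{t\le V_s-V_k}\{W'_t-\lambda J_2(t)\}.
$$
Put $H_s(\lambda)=\Pr(A(\lambda)>B_s(\lambda))$ and $H=H_\infty$. These functions are non-decreasing in $\lambda$, and $H(\lambda)=0$ for $\lambda\le0$. By Lemma A.1 below, $\Gamma(u)=1-H(-u)$ is a distribution function with Lipschitz constant $C\sqrt k$.

**Step 2: one side of the cutoff.** Put $\Delta_n=\ell/\sqrt{nh}$ and fix $p\in(1/\gamma,2)$. This is where $\gamma>1/2$ is used. Let $F$ be the distribution function of $\phi_N(y)$. We claim that
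$$
|F(u)-\Gamma(u)|\lesssim\tau(1+|u|\sqrt T)^{-p\gamma}+\tau^2+\Delta_n\qquad\text{for all }u.\tag{A.7}
$$

Monotonicity gives $\phi_N(\varepsilon)\le\phi_N(y)\le\phi_s(\varepsilon)+\mu_s$. Hence, by Lemma A.2, for $C_1k\le s\le N$,
$$
H(\lambda)-\Delta_n\le1-F(-\lambda)\le H_s(\lambda+\mu_s)+\Delta_n .
$$
It remains to bound the right side.

Let $|\lambda|\le\log n/\sqrt k$, and put $z=|\lambda|\sqrt T$ and $s=\lceil T(1+z)^{-p}\rceil$. Then $s\le N$. Also $s/k\gtrsim\tau^{p-2}(\log n)^{-p}\to\infty$, because $\tau$ is a negative power of $n$ up to a constant. Furthermore,
$$
\mu_s\lesssim T^{-1/2}(1+z)^{-p\gamma},\qquad(\lambda+\mu_s)^2s\ge\tfrac12z^2(1+z)^{-p}-C .
$$
By Lemma A.1 (i) and (ii),
$$
H_s(\lambda+\mu_s)-H(\lambda)\lesssim\sqrt k\,\mu_s+\tau(1+z)^{p/2}e^{-\kappa z^2(1+z)^{-p}}\lesssim\tau(1+z)^{-p\gamma},
$$
where the last step uses $p<2$.

For $\lambda<-\log n/\sqrt k$, use monotonicity and the bound at $-\log n/\sqrt k$, which is $O(\tau^2+\Delta_n)$. For $\lambda>\log n/\sqrt k$, use $1-H(\lambda)\lesssim1/n$. This proves (A.7).

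With high probability, the one-sided bootstrap distribution function also satisfies (A.7). Indeed, by Lemma A.2 and Lemma A.1 (i), its distance from $\Gamma(u)$ is at most $\Delta_n+C\sqrt{k/N}\,e^{-\kappa u^2N}$, and $N\ge T$.

**Step 3: combining the sides.** Let $F_\pm$ satisfy (A.7) relative to $\Gamma_\pm$. The difference between the two convolutions at $w$ is
$$
\int(F_+-\Gamma_+)(w-v)\,\mathrm dF_-(v)+\int(F_--\Gamma_-)(w-v)\,\mathrm d\Gamma_+(v).
$$
If $\Delta_n\ge\tau$, then (A.7) bounds this by $C\Delta_n$.

Otherwise $\|F_--\Gamma_-\|\lesssim\tau$. By the Lipschitz property, both $F_-$ and $\Gamma_+$ then give mass at most $C\tau$ to every interval of length $T^{-1/2}$. Summing over such intervals bounds the difference by
$$
C\tau^2\sum_{j\ge0}(1+j)^{-p\gamma}+C(\tau^2+\Delta_n)\lesssim\tau^2+\Delta_n,
$$
because $p\gamma>1$.

Therefore $G_P$ and, with high probability, $\hat G$ are both within $C\bar r_n$ of the continuous distribution function $\bar\Gamma=\Gamma_+*\Gamma_-$. This proves the first assertion.

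For the second, put $Z=\hat\theta-\theta$. On the same high-probability event,
$$
\{\bar\Gamma(Z)<\alpha-C\bar r_n\}\subset\{Z<\hat q_\alpha\}\subset\{Z\le\hat q_\alpha\}\subset\{\bar\Gamma(Z)\le\alpha+C\bar r_n\}.
$$
The law of $\bar\Gamma(Z)$ is within $C\bar r_n$ of the uniform law in Kolmogorov distance, which completes the proof. ∎

### Proof of Remark 2.2

The upper bound is Theorem 2.2. For the lower bound, let $G_0$ be the distribution function of $\hat\theta-\theta$ when $m$ is flat on both sides. Lemma A.2 gives $\|\hat G-G_0\|\le\Delta_n$ with high probability, and $\Delta_n=o(\tau^2)$ because $a<a^*$.

The centered means dominate those of $m_1$ in Step 1 of the proof of Theorem 2.1, once $L_0$ is replaced by $\min(L_0,L')$. By monotonicity and (A.5), there is $w$ with $G_P(w)\le G_0(w)-\kappa\tau^2$.

Take $\alpha=G_0(w)-2\Delta_n\in(0,1)$. On the high-probability event, $Z<\hat q_\alpha$ implies $Z<w$. Hence $P(Z<\hat q_\alpha)\le\alpha-\kappa\tau^2/2$. ∎

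### Proof of Theorem 3.1

**Part (i).** Work on one side and drop the subscript $\pm$. For a non-decreasing vector $d$, any vector $e$, and an integer $K\ge2$ with $Kk\le N$,
$$
0\le\phi_{Kk}(d+e)-\phi_N(d+e)\le\frac{d_{Kk}-d_1}K+5\,\Xi_{Kk}(e).\tag{A.8}
$$
The difference is zero unless the minimum defining $\phi_N$ is attained beyond $Kk$. In that case
$$
\phi_N\ge\bar d_{(0,Kk]}-\Xi_{Kk},\qquad \phi_{Kk}\le\bar d_{(k,Kk]}+4\,\Xi_{Kk},
$$
and (A.8) follows.

Since $\sqrt k\,\mu_{Kk}\to0$, the process $k^{-1/2}S_{\lfloor kt\rfloor}(y)$ converges weakly to $\sigma W$ on $[0,K]$. The slope of the convex minorant at a point is a continuous functional at any path whose minorant is differentiable there. Brownian motion has this property almost surely at each fixed point (Groeneboom, 1983). By the min–max formula, the slope computed on $[0,K]$ decreases to the slope computed on $[0,\infty)$.

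Let $\hat\mu_j$ be the isotonic fit to $y$. Apply (A.8) and (A.2), with $k$ replaced by $\lceil tk\rceil$, and let $K\to\infty$. This shows that $\sqrt k\,\hat\mu_{\lceil tk\rceil}$ converges to $\sigma g(t)$ in finite-dimensional distributions.

The bootstrap counterpart of $\phi_N(y)$, centered at the original estimate, is $\phi_N(d+\eta\tilde\varepsilon)$ with $d_j=\hat\mu_{j\vee k}-\hat\mu_k$. Because $d$ is monotone, its partial sums can be bracketed by Riemann sums. Hence, jointly with the convergence above and locally uniformly in $t$,
$$
k^{-1/2}S_{\lfloor kt\rfloor}(d)\ \xrightarrow{\mathrm d}\ \sigma D(t).
$$

Next, $\max_{j\le Kk}|\tilde\varepsilon_j-\varepsilon_j|=o_P(1)$. The fourth-moment bound then gives
$$
k^{-1}\sum_{j\le kt}\tilde\varepsilon_j^2\xrightarrow{P}\sigma^2t,\qquad k^{-1}\max_{j\le Kk}\tilde\varepsilon_j^2\xrightarrow{P}0 .
$$
By the Lindeberg invariance principle, the conditional law of $k^{-1/2}S_{\lfloor kt\rfloor}(\eta\tilde\varepsilon)$ on $[0,K]$ converges in probability to that of $\sigma W^*$. Given $D$, the law of $W^*+D$ on $[0,K]$ is equivalent to Wiener measure, so the slope functional is again almost surely continuous. This proves the joint convergence with $\phi_{Kk}$ in place of $\phi_N$ in the bootstrap world.

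To remove the truncation, note that $\hat\mu_N=\max_i\bar y_{(i,N]}$ is $O_P(1)$, by (A.2) applied in reverse order. Thus $\max_j|\tilde\varepsilon_j-\varepsilon_j|=O_P(1)$. The conditional version of (A.2) gives $\sqrt k\,\Xi_{Kk}(\eta\tilde\varepsilon)=O_P(K^{-1/2})$, uniformly in $K$. Also,
$$
\frac{\sqrt k\,(d_{Kk}-d_1)}K\xrightarrow{\mathrm d}\frac{\sigma\{g(K)-g(1)\}}K\le\frac{\sigma|g(1)|}K .
$$
By (A.8), the truncation error vanishes as $K\to\infty$. Part (i) follows from the independence of the two sides and Assumption 3.1 (iii).

**Part (ii).** Since $\inf_tW_t=-\infty$ and $W_t/t\to0$, we have $g(t)<0$ and $g(t)\uparrow0$ almost surely. Hence $\xi<0$ and $D(t)/t\to|g(1)|>0$.

Given $D$, the max–min formula shows that $g^*(1)>0$ whenever
$$
\sup_{t\le1}(W_1^*-W^*_t)>\sup_{t\ge1}\{W_1^*-W_t^*-D(t)\}.
$$
The two suprema are independent. The first has unbounded support and the second is finite, so this event has positive conditional probability. It therefore occurs on both sides of the cutoff with positive conditional probability, and $\mathcal G(0)<1$.

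The remaining assertion follows from (i), since the map $F\mapsto F(0)$ is upper semicontinuous.

**Part (iii).** We first record a support property. If $v_1<v_2<0$, then $(g(1),g(3))$ falls in any neighborhood of $(v_1,v_2)$ with positive probability.

To see this, let $\omega$ start at zero and have slope $v_1$ on $[0,2]$ and slope $v_2$ afterwards. For any $\epsilon>0$, with positive probability $|W-\omega|\le\epsilon$ on $[0,4]$ and $W\ge\omega-2\epsilon$ afterwards. The minorant then lies between $\omega-2\epsilon$ and $\omega+\epsilon$ on $[0,4]$. By convexity, its slopes at $1$ and $3$ are within $3\epsilon$ of $v_1$ and $v_2$.

Let $G$ be the distribution function of $\xi$. It is continuous (Groeneboom, 1983), and its $\alpha$-quantile $q$ is negative. Since the slopes $D_\pm'$ are non-negative, $\mathcal G\le G$.

Put $\beta=|q|/\{4(w_++w_-)\}$. On the event $E=\{g_+(3)-g_+(1)\ge\beta\}$, we have $\mathcal G\le G_\beta$. Here $G_\beta$ is the non-random distribution function obtained by replacing $D_+(t)$ with $\beta(t-3)_+$ and $D_-$ with zero.

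We claim that $G_\beta(q)<\alpha$. For $u<0$, the continuous-time form of (A.1) expresses the distribution function at $u$ of the slope on the right side as
$$
\Pr\Big(A_u\le\sup_{t\ge1}\{W_1-W_t+u(t-1)-\beta(t-3)_+\}\Big),
$$
where $A_u>0$ depends only on the path on $[0,1]$. With positive probability, the process without the last term first reaches $A_u$ after time $4$ and stays below $A_u+\beta$ forever. The displayed probability is therefore strictly smaller than its value at $\beta=0$. Since $\Pr(w_-g_-(1)>q)>0$, convolution with the left side proves the claim.

By right-continuity, $G_\beta(q+\epsilon)<\alpha$ for some $\epsilon\in(0,|q|/2)$. Apply the support property on both sides with
$$
v_1=\frac{q+\epsilon/2}{w_++w_-}\le-3\beta,\qquad v_2=-\beta .
$$
It gives $\Pr(E,\ q<\xi<q+\epsilon)>0$. Therefore
$$
\Pr(\mathcal G(\xi)<\alpha)\ge\Pr(\xi<q)+\Pr(E,\ q<\xi<q+\epsilon)>\alpha .
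$$
The confidence bound fails exactly when $G_n^*(\sqrt{nh}(\hat\theta-\theta))<\alpha$. The set $\{(z,F):F(z)<\alpha\}$ is open, so (iii) follows from (i) and the portmanteau theorem. ∎

## A.3 Additional technical results

We use the notation of Step 1 in the proof of Theorem 2.2. Fix $C_1\ge2$ such that $V_s-V_k\ge4V_k$ whenever $s\ge C_1k$.

**Lemma A.1.** *The following bounds hold uniformly over $\mathcal P$.*

*(i) For $s\ge C_1k$ and all $\lambda$, $\ 0\le H_s(\lambda)-H(\lambda)\lesssim\sqrt{k/s}\,e^{-\kappa\lambda^2s}$.*

*(ii) For $\lambda>0$, $\ 1-H(\lambda)\le2e^{-\kappa\lambda^2k}$. Moreover, $H$ is Lipschitz with constant $C\sqrt k$.*

*(iii) For every interval $I$ and all $\lambda$, $\ \Pr(A(\lambda)\in I)\lesssim|I|(k^{-1/2}+|\lambda|)$.*

*Proof.* (i) Put $v=V_s-V_k\asymp s$. The difference equals $\Pr(B_s<A\le B_\infty)$.

Suppose first that $\lambda>0$, and condition on $A=x$. The process $W'-\lambda J_2$ must stay below $x$ on $[0,v/2]$. By (A.3), this has probability at most $Cx(v^{-1/2}+\lambda)$. At some time after $v$, the process must also exceed its value at $v/2$. That event is independent of the first one, and its probability is at most
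$$
\Pr(W_t\ge c_0\lambda t\text{ for some }t\ge v/2)\le e^{-c_0^2\lambda^2v/4},
$$
by the exponential martingale inequality. Now integrate using $\mathbb EA\lesssim\sqrt k+\lambda k$, and absorb the powers of $1+\lambda\sqrt s$ into the exponential.

If $\lambda\le0$, put $\nu=c_0|\lambda|$. Girsanov's theorem and (A.3) give
$$
\Pr(B_s<x)\le xv^{-1/2}e^{\nu x-\nu^2v/2}.
$$
Since $A\le\sup_{t\le V_k}W_t$, the Cauchy–Schwarz inequality gives $\mathbb E[Ae^{\nu A}]\le\sqrt{2V_k}\,e^{\nu^2V_k}$. The result follows from $v\ge4V_k$.

(ii) Because $A\ge W_{V_k}+\lambda k$,
$$
1-H(\lambda)\le\Pr(W_{V_k}\le-\lambda k/2)+\Pr(B_\infty\ge\lambda k/2),
$$
which gives the tail bound.

For $\lambda,x>0$, put $\pi(\lambda,x)=\Pr(B_\infty(\lambda)\le x)$. By (A.3),
$$
1-e^{-2c_0\lambda x}\le\pi(\lambda,x)\le1-e^{-2C_0\lambda x}.
$$
The constraints $W'_t-\lambda J_2(t)\le x$ are jointly convex in the path and $\lambda$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to finitely many times and passing to the limit shows that $\pi(\cdot,x)$ is log-concave. Its right derivative therefore satisfies
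$$
\partial_\lambda\pi(\lambda,x)\le\frac{2\pi(\lambda,x)}\lambda\log\frac{\pi(\lambda,x)}{\pi(\lambda/2,x)}\le\frac{2\pi(\lambda,x)}\lambda\log\frac{2C_0}{c_0}\lesssim\min\{x,1/\lambda\}.
$$

Let $0<\lambda<\lambda'\le2\lambda$, and write $A=A(\lambda)$ and $A'=A(\lambda')$. Then $A'\le A+k(\lambda'-\lambda)$, and
$$
H(\lambda')-H(\lambda)=\mathbb E\{\pi(\lambda',A')-\pi(\lambda,A')\}+\Pr(A\le B_\infty(\lambda)<A').
$$
The first term is at most $C(\lambda'-\lambda)\min\{\sqrt k+\lambda k,\,1/\lambda\}$. By the strong Markov property at the hitting time of $A$ and (A.3), the second is at most $2C_0\lambda k(\lambda'-\lambda)\{1-H(\lambda)\}$. Both are $O(\sqrt k\,(\lambda'-\lambda))$. Finally, $H(\lambda)\le2C_0\lambda\,\mathbb EA\to0$ as $\lambda\downarrow0$.

(iii) We may assume that $I\subset[0,\infty)$. If $A\in I$, one of two events occurs.

In the first, the supremum over $[V_k/2,V_k]$ lies in $I$. This supremum is $W_{V_k/2}$ plus an independent variable, so the probability is $O(|I|k^{-1/2})$.

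In the second, the process reaches $\inf I$ by time $V_k/2$ and then rises by at most $|I|$ during the next $V_k/2$ units of time. The strong Markov property and (A.3) bound this probability by $C|I|(k^{-1/2}+|\lambda|)$. ∎

**Lemma A.2.** *Uniformly over $\mathcal P$ and $C_1k\le s\le N$,*
$$
\sup_\lambda\big|\Pr(\phi_s(\varepsilon)>-\lambda)-H_s(\lambda)\big|\le\ell/\sqrt k .
$$
*With high probability, the same bound holds conditionally on the data with $(\eta_j\hat\varepsilon_j)_j$ in place of $\varepsilon$.*

*Proof.* We first show that, with high probability,
$$
\Big|\sum_{i<l\le j}(\hat\varepsilon_l^2-\sigma_l^2)\Big|\le\ell\sqrt{j-i}\qquad\text{for all }0\le i<j\le N.\tag{A.9}
$$
With high probability $\max_l|\varepsilon_l|\le C\log n$. Since $\sum_l|\mu_{l+1}-\mu_l|\le L$, replacing $\hat\varepsilon_l^2$ by $(\varepsilon_{l+1}-\varepsilon_l)^2/2$ changes each sum by at most $\ell$, as does dropping the last index. The new terms have means $(\sigma_l^2+\sigma_{l+1}^2)/2$, whose sum differs from $\sum\sigma_l^2$ by $O(1)$. Truncation at $C\log n$, Hoeffding's inequality for even and odd indices separately, and a union bound give (A.9). In the bootstrap case, we condition on data satisfying (A.9).

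By monotonicity and Lemma A.1, it suffices to consider $-\log n/\sqrt s\le\lambda\le\log n/\sqrt k$. Both $\mathsf A$ and $\mathsf B$ in (A.1) then have the form
$$
\max_{0\le j\le M}(U_j+\nu j),\qquad M\ge k,\qquad-1\le\nu\le\log n/\sqrt M,
$$
where $U_j$ are partial sums of independent centered variables. Let $t_j$ be the corresponding partial sums of the $\sigma_l^2$, and let $J$ be $J_1$ or $J_2$ as appropriate, so that $J(t_j)=j$. Put $\hat t_j=\operatorname{Var}(U_j)$. For the original errors $\hat t_j=t_j$, and for the bootstrap errors $|\hat t_j-t_j|\le\ell\sqrt j$.

We use the following theorem of Sakhanenko (1984). Let $e_j$ be independent and centered, with $\beta\,\mathbb E|e_j|^3e^{\beta|e_j|}\le\mathbb Ee_j^2$ for some $\beta>0$. Then they can be coupled with independent centered Gaussian variables $e'_j$ of the same variances so that
$$
\mathbb E\exp\Big(\kappa_0\beta\max_j|S_j(e)-S_j(e')|\Big)\le1+\beta\Big(\sum_j\mathbb Ee_j^2\Big)^{1/2},
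$$
where $\kappa_0>0$ is an absolute constant.

The condition holds with a constant $\beta$ for the original errors, and with $\beta=1/\ell$ for Rademacher multipliers. Gaussian multipliers need no approximation. In all cases there is a Brownian motion $\tilde W$ such that $\max_j|U_j-\tilde W(\hat t_j)|\le\ell$ with high probability.

Put $\varrho^2=\hat t_M/t_M$ and $t_j'=\hat t_j/\varrho^2$, and define the Brownian motion $W(t)=\tilde W(\varrho^2t)/\varrho$. Then
$$
t'_M=t_M,\qquad|\varrho-1|\le\ell/\sqrt M,\qquad|J(t'_j)-j|\le\ell\sqrt j,\qquad t'_{j+1}-t'_j\le\ell .
$$
With high probability, $|W(t_j')|\le\ell\sqrt j$ for all $j$, and $W$ oscillates by at most $\ell$ on every interval $[t_j',t_{j+1}']$. In particular, $\max_j|U_j-W(t'_j)|\le\ell$.

Now compare $W(t'_j)+\nu j$ with $W(t_j')+\nu J(t_j')$. Let $\ell_1$ be a sufficiently high power of $\log n$. If $|\nu|\sqrt j\le\ell_1$, the two terms differ by at most $\ell\ell_1$. If $|\nu|\sqrt j>\ell_1$, then necessarily $\nu<0$, and both terms are negative. They do not affect the maxima, because the term with $j=0$ is zero. Hence, with high probability,
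$$
\Big|\max_{j\le M}(U_j+\nu j)-\sup_{t\le t_M}\{W_t+\nu J(t)\}\Big|\le\ell .
$$

Apply this coupling independently to $\mathsf A$ and $\mathsf B$. By (A.1) and Lemma A.1 (iii), the difference between the two probabilities is at most
$$
\Pr\big(|A(\lambda)-B_s(\lambda)|\le\ell\big)+C/n\le\ell/\sqrt k .\qquad∎
$$
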